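# A Short Termination Proof for Active Learning of Symbolic Mealy Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Irie, Waga, and Suenaga: their algorithm $\Lambda^*_M$ for learning symbolic Mealy automata terminates. The original proof shows that each counterexample enlarges the next hypothesis or its alphabet, using compatibility, minimality, and uniqueness results. We measure progress in the target automaton instead. A hypothesis reproduces every move of the target that the observation table has traversed, so each counterexample traverses a new move. The proof consists of this observation and a count, and it relies on no external result. We also recover *i)* the minimality of the learned automaton and *ii)* the original upper bounds on the number of queries.

**Keywords:** Automata learning · Symbolic automata · Mealy automata · Termination

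## 1 Introduction

In *active automata learning*, a learner reconstructs a hidden automaton by questioning an oracle. Angluin's L\* algorithm [2] stores the answers in an *observation table*, repairs the table until it determines a hypothesis, and extends it whenever the oracle refutes that hypothesis. Drews and D'Antoni [4] carried this scheme over to symbolic automata, whose transitions are guarded by predicates over a possibly infinite alphabet. Niese [8] carried it over to Mealy automata.

Irie, Waga, and Suenaga [6] combined the two extensions in the $\Lambda^*_M$ algorithm for *symbolic Mealy automata (s-MAs)*. Their main theorem [6, Theorem 21] says that $\Lambda^*_M$ terminates when the Boolean algebra of predicates is learnable and the oracle follows the corresponding generators.

Their proof first shows that a hypothesis agrees with every cell of its table. Over the characters seen so far, the hypothesis is then shown to be a smallest such automaton, and to be equivalent to every other one of that size. Hence a counterexample yields a new state or a new character. A separate argument, using a stability condition on predicate inference, treats the last round. This takes sixteen lemmas [6, Appendix A.4] in addition to the results on agreement with the table.

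*Contribution: Counting the moves of the target.* We prove the same theorem, for the same algorithm, without these steps. Call a move of the target *covered* if some word indexing a row of the table traverses it. The four conditions that $\Lambda^*_M$ checks before an equivalence query, each used once, show that the hypothesis reproduces every covered move. A counterexample must therefore contain an uncovered move, and inserting its prefixes covers that move permanently. The assumptions leave only finitely many moves to cover.

Our contributions are the following.

- We prove the termination theorem from one short lemma (Lemma 8 and Theorem 9). The proof compares neither successive hypotheses nor competing automata.
- We show that termination depends neither on the stability condition nor on the order of the table repairs (Remark 11).
- We derive the minimality of the result and the query upper bounds of [6] (Corollary 10 and Theorem 12).

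### 1.1 Related Work

**Table 1.** Arguments that bound the number of counterexamples.

| | Algorithm | A counterexample yields | Established by |
|---|---|---|---|
| **Ours** | $\Lambda^*_M$ | a newly covered move of the target | inspecting the queried table |
| [6] | $\Lambda^*_M$ | a new state or character | compatibility, minimality, and uniqueness |
| [2] | L\* | a new state | compatibility, minimality, and uniqueness |
| [9, 10] | generalizations of L\* | a defect in the next table | comparing the old hypothesis with the extended table |

Table 1 lists the closest arguments. The proof in [6] is the only earlier one for $\Lambda^*_M$ that we know of, and it follows the plan of [2]. We keep one ingredient of [2]: the number of target states bounds the number of closedness and consistency repairs.

In [10, Proposition 4.4], van Heerdt, Sammartino, and Silva avoid minimality by showing directly that the table extended with a counterexample needs a repair. Urbat and Schröder [9] prove a categorical statement of this kind. Mascherbauer and Aichernig [7, Section 6.2] discuss both a direct argument and Angluin's argument for L\*. These works treat a fixed alphabet. We adapt the direct argument to $\Lambda^*_M$ in Appendix A to obtain the linear bound on equivalence queries. The adaptation consists of Lemma 8 followed by a comparison of two tables, and our termination proof dispenses with that second step.

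In [1], Angluin learns a DFA from a sample that exercises all live transitions of the target. In [3], Clark charges positive counterexamples to productions of a target grammar. Measuring progress by the exercised part of the target is thus an old idea. Our contribution is to observe that it applies to the unmodified $\Lambda^*_M$ and replaces the analysis of successive hypotheses.

In [5], Huang and Peleska learn symbolic state machines from a finite representative alphabet computed in advance from known branching conditions. Their method differs from $\Lambda^*_M$, which discovers its alphabet during learning.

## 2 Preliminaries

This section restates the setting of [6]. We write $X^*$ for the set of words over $X$, $\epsilon$ for the empty word, and $X^+$ for $X^*\setminus\{\epsilon\}$.

### 2.1 Symbolic Mealy Automata

We fix an effective Boolean algebra $\mathcal B$ with domain $\mathfrak D$, whose elements are called *characters*. Each predicate $\varphi$ denotes a set $[\![\varphi]\!]\subseteq\mathfrak D$, and the Boolean connectives denote the corresponding set operations. A *partition* is a finite list of predicates whose denotations are pairwise disjoint and cover $\mathfrak D$.

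**Definition 1 (s-MA).** A *symbolic Mealy automaton* $\mathcal M=(\mathcal B,Q,q_{\mathit{init}},\Gamma,\delta)$ has a finite state set $Q$, an initial state $q_{\mathit{init}}$, a finite output alphabet $\Gamma$, and a set $\delta$ of transitions $(q,\varphi,q',o)$. Here $q,q'\in Q$, $\varphi$ is a predicate, and $o\in\Gamma$. For such a transition and $a\in[\![\varphi]\!]$, we call $q\xrightarrow{a\mid o}q'$ a *move* of $\mathcal M$.

As in [6], all s-MAs are deterministic and complete: each state has exactly one move for each character. A word $w$ thus determines a unique *run*, a sequence of moves, from each state $q$. We write $\delta_t(q,w)$ for its last state and, if $w\ne\epsilon$, $\delta_o(q,w)$ for its last output. Runs start at $q_{\mathit{init}}$ unless stated otherwise. We put $\mathcal M(w)=\delta_o(q_{\mathit{init}},w)$, and call two s-MAs *equivalent* if these values agree on $\mathfrak D^+$.

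**Definition 2 (Partitioning Function).** A *partitioning function* $P$ sends a list $l_1\dots l_h$ of pairwise disjoint finite subsets of $\mathfrak D$ to a partition $\varphi_1\dots\varphi_h$ with $l_i\subseteq[\![\varphi_i]\!]$ for every $i$.

The definition in [6] also demands *stability*: enlarging each $l_i$ within $[\![\varphi_i]\!]$ leaves the result unchanged. We do not assume this.

### 2.2 The $\Lambda^*_M$ Algorithm for Learning s-MAs

The learner accesses a target s-MA $\mathcal M_{\mathrm{tgt}}$ through an oracle. An *output query* on $w\in\mathfrak D^+$ returns $\mathcal M_{\mathrm{tgt}}(w)$. An *equivalence query* on an s-MA $\mathcal H$ returns *true* if $\mathcal H$ is equivalent to the target. Otherwise it returns a *counterexample*, a word $c\in\mathfrak D^+$ with $\mathcal H(c)\ne\mathcal M_{\mathrm{tgt}}(c)$.

**Definition 3 (Observation Table).** An *observation table* $T$ is given by finite sets $S,R\subseteq\mathfrak D^*$, $\Sigma_E\subseteq\mathfrak D$, and $E\subseteq\mathfrak D^+$, with $\epsilon\in S$. Its rows are indexed by $W=S\cup R$ and its columns by $\Sigma_E\cup E$. The row of $w\in W$ is the function
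$$\mathit{row}(w)\colon\Sigma_E\cup E\to\Gamma,\qquad e\mapsto\mathcal M_{\mathrm{tgt}}(we).$$

Each cell is filled by one output query when it first appears. The tables built by the algorithm also have prefix-closed row indices and suffix-closed column indices, but we use neither fact.

**Definition 4 (Cohesiveness).** A table is *cohesive* if it has the following four properties. Each comes with a *repair*, which is applied to an arbitrary violation.

- **Closedness.** Each $r\in R$ has the same row as some $s\in S$. The repair `makeClosed` moves a violating $r$ to $S$.
- **Consistency.** If $a\in\mathfrak D$, $w_1,w_2,w_1a,w_2a\in W$, and $\mathit{row}(w_1)=\mathit{row}(w_2)$, then $\mathit{row}(w_1a)=\mathit{row}(w_2a)$. The repair `makeConsistent` takes a column $e$ in which the last two rows differ and adds $ae$ to $E$.
- **Evidence-closedness.** If $s\in S$ and $a\in\Sigma_E$, then $sa\in W$. The repair `makeEvidenceClosed` adds a missing $sa$ to $R$.
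- **Output-closedness.** If $a\in\mathfrak D$ and $w,wa\in W$, then $a\in\Sigma_E$. The repair `makeOutputClosed` adds a missing $a$ to $\Sigma_E$.

**Definition 5 (Hypothesis).** The *hypothesis* $\mathcal H$ of a cohesive table has the states $\mathit{row}(s)$ for $s\in S$, with initial state $\mathit{row}(\epsilon)$. The *evidence moves* of the table are
$$\mathit{row}(s)\xrightarrow{\,a\;\mid\;\mathit{row}(s)(a)\,}\mathit{row}(sa)\qquad(s\in S,\ a\in\Sigma_E).\tag{1}$$
At each state, the characters of $\Sigma_E$ are sorted by (1) into one set for each pair of a successor and an output. Applying $P$ to the list of these sets gives the guards of the corresponding transitions of $\mathcal H$.

In (1), $\mathit{row}(sa)$ is a state by evidence-closedness and closedness. By consistency, it depends only on $\mathit{row}(s)$ and $a$. By Definition 2, $\mathcal H$ is deterministic and complete, and every evidence move is a move of $\mathcal H$.

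**Algorithm 1.** The $\Lambda^*_M$ algorithm [6].

```
 1  choose any character a₀
 2  S ← {ε};  R ← {a₀};  Σ_E ← {a₀};  E ← ∅
 3  loop
 4      while T is not cohesive do
 5          if T is not closed then makeClosed
 6          else if T is not consistent then makeConsistent
 7          else if T is not evidence-closed then makeEvidenceClosed
 8          else makeOutputClosed
 9      ask an equivalence query on the hypothesis H of T
10      if the answer is true then return H
11      else add to R all prefixes of the counterexample not yet in W
```

### 2.3 Learnability of Boolean Algebras

A *generator* $g$ [4] models how samples for a partition $\pi$ are supplied. Starting from the empty list $L_0$, it produces finite lists of finite subsets of $\mathfrak D$ by $L_{j+1}=g(L_j,P(L_j),\pi)$. Generators obey further refinement conditions, which we do not use.

The algebra $\mathcal B$ is *$s_g$-learnable with $P$* if this sequence is eventually constant for every $\pi$. In that case $l_g(\pi)$ denotes the union of the sets in the eventual list.

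**Definition 6 ($\Sigma_E^{\mathit{final}}$, Follow).** Let the target have states $q_1,\dots,q_n$, and let $\pi_i$ be the partition formed by the guards leaving $q_i$. Let $g_1,\dots,g_n$ be generators such that $\mathcal B$ is $s_{g_i}$-learnable with $P$ for each $i$. Put
$$\Sigma_E^{\mathit{final}}=\bigcup_{i=1}^n l_{g_i}(\pi_i).$$
The oracle *follows* $g_1,\dots,g_n$ at $q_1,\dots,q_n$ if all its counterexamples are words over $\Sigma_E^{\mathit{final}}$.

The set $\Sigma_E^{\mathit{final}}$ is a finite union of finite sets, so it is finite.

## 3 Analysis of $\Lambda^*_M$ via Covered Moves

From now on, $Q$, $q_{\mathit{init}}$, $\delta_t$, and $\delta_o$ refer to the target. We write $[w]=\delta_t(q_{\mathit{init}},w)$ for the target state reached by $w$.

### 3.1 Covered Moves and Counterexamples

The columns of a table assign a row to every target state $q$, namely $\mathit{row}(q)\colon e\mapsto\delta_o(q,e)$. Since $\mathcal M_{\mathrm{tgt}}(we)=\delta_o([w],e)$, we have
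$$\mathit{row}(w)=\mathit{row}([w])\qquad(w\in W).\tag{2}$$

**Definition 7 (Covered Move).** A table *covers* a move $q\xrightarrow{a\mid o}q'$ of the target if there is a word $w$ with $[w]=q$ and $w,wa\in W$.

**Lemma 8 (Covering).** *If a cohesive table covers $q\xrightarrow{a\mid o}q'$, then $\mathit{row}(q)\xrightarrow{a\mid o}\mathit{row}(q')$ is one of its evidence moves. Consequently, the run of the target on any counterexample to its hypothesis $\mathcal H$ contains an uncovered move.*

*Proof.* Take $w$ with $[w]=q$ and $w,wa\in W$. We apply the four conditions in turn.

- Output-closedness gives $a\in\Sigma_E$.
- Closedness gives $s\in S$ with $\mathit{row}(s)=\mathit{row}(w)=\mathit{row}(q)$.
- Evidence-closedness gives $sa\in W$.
- Consistency gives $\mathit{row}(sa)=\mathit{row}(wa)=\mathit{row}(q')$.

Since $\mathit{row}(s)(a)=\delta_o(q,a)=o$, the evidence move (1) is the claimed one.

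If every move in the run of the target on $c\in\mathfrak D^+$ is covered, then $\mathit{row}$ maps this run to a run of $\mathcal H$ on $c$. The image starts at $\mathit{row}(q_{\mathit{init}})=\mathit{row}(\epsilon)$ and has the same outputs, so $c$ is not a counterexample. ∎

### 3.2 Termination and Query Bounds

We now prove the main theorem of [6].

**Theorem 9 (Termination).** *Let the target s-MA have states $q_1,\dots,q_n$. Suppose that $\mathcal B$ is $s_{g_i}$-learnable with $P$ for each $i$, and that the oracle follows $g_1,\dots,g_n$ at $q_1,\dots,q_n$. Then $\Lambda^*_M$ halts after finitely many output and equivalence queries.*

*Proof.* Let $A=\Sigma_E^{\mathit{final}}\cup\{a_0\}$ and $k=|A|<\infty$. Counterexamples are words over $A$, and repairs only reuse characters already in the table. Hence every character in the table lies in $A$. The sets $S$, $W$, $\Sigma_E$, and $E$ never shrink. We count each of the five kinds of update over the whole execution.

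1. `makeOutputClosed` enlarges $\Sigma_E\subseteq A$. It is called at most $k-1$ times.
2. `makeClosed` adds to $S$ a word whose row differs from the rows of all words in $S$. By (2), the words in $S$ therefore reach distinct target states. So $|S|\le n$, and there are at most $n-1$ calls.
3. `makeConsistent` adds a column $ae$ that separates the previously equal rows of the states $[w_1]$ and $[w_2]$. Adding columns never merges rows, and the target states have at most $n$ distinct rows. So there are at most $n-1$ calls.
4. `makeEvidenceClosed` is called at most once for each pair $(s,a)\in S\times\Sigma_E$. By items 1 and 2, there are at most $nk$ calls.
5. By Lemma 8, the run of the target on each counterexample contains an uncovered move. Line 11 covers every move of that run, and covered moves stay covered. The target has $nk$ moves with input in $A$, so there are at most $nk$ counterexamples.

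Every iteration of either loop performs an update or returns, so the algorithm halts. It asks one output query for each cell of its finite final table, and at most $nk+1$ equivalence queries. ∎

**Corollary 10 (Correctness and Minimality).** *The returned s-MA is equivalent to the target, and no equivalent s-MA has fewer states.*

*Proof.* Equivalence is the condition for returning in line 10. Any equivalent s-MA $\mathcal M'$ gives the same table entries, so item 2 above applies with $\mathcal M'$ in place of the target. Thus $\mathcal M'$ has at least $|S|$ states, whereas the hypothesis has at most $|S|$. ∎

*Remark 11 (Assumptions).* The proof of Theorem 9 uses the generators only to know that $A$ is finite. Thus, for any oracle, an execution halts if and only if its counterexamples contain finitely many distinct characters in total. This holds for any order of the repairs and without stability of $P$. We include $a_0$ in $A$ because line 1 may choose it outside $\Sigma_E^{\mathit{final}}$.

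The count in item 5 suffices for termination but is not linear in $n+k$. Combining Lemma 8 with the direct argument of [7, 9, 10] gives the following bounds, which are proved in Appendix A.

**Theorem 12 (Query Complexity).** *Under the assumptions of Theorem 9, let $k=|\Sigma_E^{\mathit{final}}\cup\{a_0\}|$, and let $m\ge1$ bound the length of the counterexamples. Then $\Lambda^*_M$ asks at most $n+k-1$ equivalence queries and at most*
$$(n+k-1)\bigl(1+nk+m(n+k-2)\bigr)$$
*output queries. In particular, with $K=|\Sigma_E^{\mathit{final}}|$, these numbers are at most*
$$n+K\qquad\text{and}\qquad(K+m+1)n^2+(2m+K+1)Kn+mK^2,$$
*respectively, which are the bounds of [6, Theorem 22].*

## 4 Conclusions and Future Work

We proved the termination of $\Lambda^*_M$ by bounding each of its five updates directly. The only fact needed about a hypothesis is that it reproduces the covered moves of the target.

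As in [6], the existence of an oracle that follows the generators is an assumption of the theorem. One future direction is to bound the number of distinct characters that an unrestricted oracle can use against a given partitioning function. By Remark 11, the finiteness of that number is exactly what termination requires.

## A Omitted Proofs

### A.1 Proof of Theorem 12

We first establish two facts about consecutive updates.

*(a) The update after line 11 is `makeClosed`, `makeConsistent`, or `makeOutputClosed`.*

Let $c$ be a counterexample to the hypothesis $\mathcal H$ of $T$, and let $T'$ be the table after line 11. Suppose that $T'$ is cohesive. It covers every move in the run of the target on $c$, so by Lemma 8, $\mathit{row}$ maps this run to a sequence of evidence moves of $T'$ starting at $\mathit{row}(\epsilon)$.

The two tables share $S$, $\Sigma_E$, and $E$, so they have the same evidence moves. The sequence is therefore a run of $\mathcal H$, which gives $\mathcal H(c)=\mathcal M_{\mathrm{tgt}}(c)$, a contradiction. Hence $T'$ is not cohesive. It is still evidence-closed, which proves (a).

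*(b) The update after `makeConsistent` is `makeClosed`.*

The words in $S$ have pairwise distinct rows, because each row was new on entry and adding columns never merges rows. When `makeConsistent` is called on $w_1,w_2$, the table is closed, so exactly one $s\in S$ shares their row.

After the call, the rows of $w_1$ and $w_2$ differ, so one of them differs from $\mathit{row}(s)$. That row already differed from the rows of all other words in $S$. The table is therefore not closed, which proves (b).

*Equivalence queries.* By (a) and (b), `makeClosed` or `makeOutputClosed` is called between each counterexample and the next equivalence query. By items 1 and 2 in the proof of Theorem 9, there are at most $n+k-2$ counterexamples, and hence at most $n+k-1$ equivalence queries.

*Output queries.* Only `makeConsistent` adds to $E$, so the final table has at most $k+(n-1)$ columns. Each word in $W$ is $\epsilon$, a word $sa$ with $s\in S$ and $a\in\Sigma_E$, or a nonempty prefix of a counterexample. Thus
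$$|W|\le 1+nk+m(n+k-2).$$
Multiplying the two estimates bounds the number of cells.

*Comparison with [6].* Since $k\le K+1$ and $m\ge1$, we have
$$n+k-1\le n+K\qquad\text{and}\qquad 1+nk+m(n+k-2)\le n+nK+m(n+K).$$
The product of the two right-hand sides is $(K+m+1)n^2+(2m+K+1)Kn+mK^2$. ∎
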